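# The Value of Domain Labels under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust representations are usually pretrained on data whose domains are not recorded. In an idealized setting with exact augmentations, nothing is lost by this. In this paper, we determine what is lost in general. Suppose that some learner who knows the domains can use $n$ source labels to reach target risk $\kappa\varepsilon+\delta$ on every task that the augmentation predicts with error $\varepsilon$. Without domain labels, the best coefficient that any algorithm can guarantee is $\Theta(\kappa^2)$. For risk minimizers on a fixed representation it is $\Theta(\kappa^2\log n/\log\kappa)$, which drops to $\Theta(\kappa\log n)$ when domain labels are used to subsample the source. Our upper bounds hold for every data distribution and do not depend on the input dimension. They rest on a condition on augmentations that is necessary and, up to a logarithm, sufficient for any learner to generalize. We give a self-supervised objective whose optima all attain both representation rates, and a greedy variant that needs only finitely many unlabelled pairs.

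## 1 Introduction

A predictor trained on one domain often fails on another. A common remedy in domain generalization (DG) is to pretrain a representation on unlabelled data from many domains, using augmentations such as the captions in CLIP (Radford et al., 2021). Most DG regularizers need to know which domain each example came from. Large pretraining sets rarely record this, and it is unclear how much that matters (Gulrajani & Lopez-Paz, 2021).

Ruan, Dubois & Maddison (2022) answered the question in an idealized setting. They showed that a representation is optimal exactly when it is discriminative and has the same support in every domain. They then showed that such a representation can be learned with or without domain labels, provided the augmentation is *domain-agnostic*. This requires exact equalities between augmentation distributions in different domains, and they note that they prove only its sufficiency. Their learner also has infinitely many source labels. It thus remained open which augmentations make DG possible, and whether domain labels stay unnecessary once augmentations are imperfect and labels are finite.

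We answer both questions for classification, with no structural assumption on the data. Our benchmark is *any* learner, even one designed with full knowledge of the domains. Suppose that with $n$ source labels it reaches target risk $\kappa\varepsilon+\delta$ on every task that the augmentation predicts with error $\varepsilon$. Table 1 gives the coefficient of $\varepsilon$ that can then be guaranteed with fewer resources.

| | any algorithm | risk minimizers on a fixed representation |
|---|---|---|
| with domain labels | $\kappa$ | $\Theta(\kappa\log n)$ |
| without domain labels | $\Theta(\kappa^2)$ | $\Theta(\kappa^2\log n/\log\kappa)$ |

*Table 1: Worst-case coefficients for large $\kappa$ and $n\ge\kappa^8$. The lower bounds hold even with any fixed polynomial in $n$ as the number of labels. Theorems 1–3 give the additive terms and sample sizes.*

One encoder, trained without domain labels, attains both entries of the right column. Domain labels are therefore worth a quadratic factor, and up to a logarithm it is enough to use them to select the examples on which the final predictor is fit. In summary, we:

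- characterize the augmentations under which DG from finitely many labels is possible;
- prove that dropping domain labels squares the robustness constant, and that no algorithm avoids this;
- give a self-supervised objective whose optima attain the best rates possible for a representation;
- extend the guarantee to constrained encoders, finite unlabelled data and individual target domains.

## 2 Background: domain generalization and augmentations

The input $X$, its domain $D$ and its augmentation $A$ take values in finite sets $\mathcal X,\mathcal D,\mathcal A$. The pretraining distribution is $p_{X,D}$, with $p_X$ of full support, and $A$ is drawn from an augmenter $p_{A|X}$. A *task* is a label $Y$ with finitely many values and any conditional $p_{Y|X,D}$. The augmentation is independent of $(Y,D)$ given $X$. We measure how well it preserves the task by the Bayes risk

$$\mathrm R[Y|A]:=\min_g\Pr[g(A)\ne Y].$$

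When domains have disjoint supports, as photos and sketches do, every task satisfies covariate shift. In general, one function of $X$ predicts $Y$ with overall error at most $\mathrm R[Y|A]$, so well-preserved tasks satisfy it approximately.

A learner receives $m$ i.i.d. labelled examples from a source domain $s$ of positive probability. Her *DG risk* is the probability of mislabelling a fresh example from a random target domain $D_t\sim p_D$. This probability includes the draw of the training sample.

Representation learning restricts the learner. An encoder $p_{Z|X}$ is fixed before any label is seen and is applied independently to each example. The learner then performs empirical risk minimization (ERM) over all functions of $Z$, which gives each code $z$ a most frequent label. Following Ruan et al. (2022), we score the worst predictor in the set $\hat{\mathcal H}$ of minimizers:

$$\mathrm R^m_{\rm DG}[Y|Z]:=\mathbb E\Big[\sup_{h\in\hat{\mathcal H}}\Pr[h(Z)\ne Y]\Big].$$

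This is the finite-sample version of their idealized DG risk for the source $s$. We write $\mathrm R^{m,r}_{\rm DG}[Y|Z]$ when each training example $(x,y)$ is first kept, independently, with a probability $r(x)$ that does not depend on the task.

## 3 Optimal rates for domain generalization

### 3.1 Defining robust learners

**Definition 1.** A learner is *$(\kappa,\delta,n)$-robust* if, with $n$ source labels, her DG risk on every binary task is at most $\kappa\,\mathrm R[Y|A]+\delta$. A *domain-aware* learner may depend on $p_{X,D}$, $p_{A|X}$ and $s$. A *domain-blind* learner or encoder may depend only on $p_{X,A}$ and on numerical parameters such as $\kappa,\delta,n$.

Thus a domain-blind learner has unlimited pretraining data, but does not know which part of it comes from the source. Below, $C$ denotes an absolute constant.

### 3.2 Characterizing the augmentations that allow generalization

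Generalization should fail if the augmentation reliably recognizes concepts that the source sample does not contain. We show that this is the only obstruction.

**Definition 2.** A variable $V=v(X,D)\in\{0,1,2,\dots\}$ is *rare* if $\Pr[V=i\mid D=s]\le 1/(2n)$ for all $i\ge1$. The augmenter is *$(\kappa,\delta,n)$-agnostic* if every rare $V$ satisfies

$$\Pr[V\neq0]\le\kappa\,\mathrm R[V|A]+\delta .\tag{1}$$

Each value $i\ge1$ names a concept that is scarce in the source. If these concepts together carry much more than $\delta$ of the data, Eq. (1) says that the augmentation must sometimes confuse them.

**Theorem 1.** *Let $\kappa\ge2$, $\delta\ge0$ and $n\ge1$.*

*(a) If some domain-aware learner is $(\kappa,\delta,n)$-robust, then the augmenter is $(4\kappa,4\delta,n)$-agnostic.*

*(b) Let $Z^*$ be given by any of the domain-blind encoders of Section 4.1, which depend only on $p_{X,A}$, $\kappa$ and $n$. If the augmenter is $(\kappa,\delta,n)$-agnostic, then there is a subsampling rule $r$ such that, for all $m$ and all tasks,*

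$$\mathrm R^{m,r}_{\rm DG}[Y|Z^*]\le C\kappa\log(\kappa n)\,\mathrm R[Y|A]+16\delta+e^{-m/(2n)}.$$

The bound depends neither on $|\mathcal X|$ nor on the number of domains or classes, and $m=2n\log(1/\delta)$ labels suffice. The next proposition places the condition of Ruan et al. (2022) within Definition 2.

**Proposition 1.** *(a) We have $\{p_{A|x}:x\in\operatorname{supp}p_{X|s}\}=\{p_{A|x}:x\in\mathcal X\}$ if and only if there are $\kappa,n$ such that, for every $k$, the tuple of $k$ independent augmentations is $(\kappa,0,n)$-agnostic.*

*(b) An augmenter that applies a $(\kappa,\delta,n)$-agnostic augmenter with probability $\theta$, and an arbitrary one otherwise, is $(\kappa/\theta,\delta,n)$-agnostic.*

Part (b) covers augmenters that cross domains only 10% of the time. Ruan et al. found that these work well, although they lie outside their theory.

### 3.3 The value of domain labels

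The subsampling rule in Theorem 1 uses domain labels. We now remove them altogether.

**Theorem 2.** *Let $\kappa\ge2$ and $n\ge1$.*

*(a) If the augmenter is $(\kappa,\delta,n)$-agnostic, then for all $m$ and all tasks,*

$$\mathrm R^{m}_{\rm DG}[Y|Z^*]\le C\kappa^2\,\frac{\log(\kappa n)}{\log\kappa}\,\mathrm R[Y|A]+16\delta+e^{-m/(2n)}.$$

*(b) Let $0<\delta<1$ and $m=\lceil C(n+\log(1/\delta))/\delta\rceil$. There is a domain-blind learner that is $(C\kappa^2,C\kappa\delta,m)$-robust whenever some domain-aware learner is $(\kappa,\delta,n)$-robust.*

Theorems 1(a) and 2(a) together say that if any algorithm generalizes from a source, then so does every risk minimizer on one self-supervised representation. The same representation serves all sources and all ways of dividing the data into domains. The cost is a squared constant, and we next show that this cost is unavoidable.

Given $p_{X,A}$, call a choice of domains and source *easy* if the domains have disjoint supports and some domain-aware learner is $(\kappa,36/\sqrt n,n)$-robust.

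**Theorem 3 (Lower bounds).** *For every $b\ge1$ there is $C_b$ such that the following hold for all $\kappa\ge C_b$ and $n\ge\kappa^8$. All tasks below are deterministic binary functions of $X$.*

*(a) For every $m$ there is $p_{X,A}$, with $|\mathcal X|$ polynomial in $\kappa$ and $m$, such that every domain-blind learner with $m$ labels has DG risk at least $1/3$ for some easy choice of domains and some task with $\mathrm R[Y|A]\le C/\kappa^2$.*

*(b) There is $p_{X,A}$ such that, for every encoder and every $m\le n^b$, some easy choice of domains and some task with $\mathrm R[Y|A]\le C\log\kappa/(\kappa^2\log n)$ give $\mathrm R^m_{\rm DG}[Y|Z]\ge1/8$.*

*(c) There are $p_{X,A}$ and an easy choice of domains such that, for every encoder, every $r$ and every $m\le n^b$, some task with $\mathrm R[Y|A]\le C_b/(\kappa\log n)$ gives $\mathrm R^{m,r}_{\rm DG}[Y|Z]\ge1/4$.*

Part (a) applies to all algorithms, including linear probing, fine-tuning and self-training. To see where the square comes from, suppose that the augmentation mixes a region of mass $1/\kappa$ with the remaining data only a $1/\kappa$ fraction of the time. Relabelling the region then changes $\mathrm R[Y|A]$ by only $1/\kappa^2$. Yet the region may supply half of the source examples. A domain-aware learner sees that it is over-represented and discounts it. A domain-blind learner sees two groups with opposite labels and cannot tell which is typical.

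## 4 Learning representations without domain labels

### 4.1 A self-supervised objective

Let $X'$ be drawn from $p_{X|A}$, so that $(X,X')$ is a positive pair, and write $w(x,x')=\Pr[X=x,X'=x']$. Set

$$\rho=\frac1{40\kappa},\qquad N=4\kappa^2n,\qquad\lambda=\frac{\rho}{\log(1+N)}.$$

We optimize over maps $e:\mathcal X\to\{1,2,\dots\}\cup\{\bot\}$, where $\bot$ means that the input is rejected. With $Z_0=e(X)$, the objective is

$$\mathcal L(e):=\mathbb E\Big[\mathbb 1\{Z_0\ne\bot\}\Big(\mathbb 1\{e(X')\ne Z_0\}+\lambda\log\big(1+Np_{Z_0}(Z_0)\big)\Big)\Big]+2\rho\Pr[Z_0=\bot].\tag{2}$$

The first two terms are discrete forms of alignment and uniformity (Wang & Isola, 2020). The second resembles a contrastive denominator with $N$ negatives. It gives little reward for splitting a code of mass below $1/N$, which is why our bounds are free of $|\mathcal X|$. The last term lets the encoder reject inputs that lie between codes.

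Take any minimizer of Eq. (2). Route the probability mass of the rejected inputs to accepted ones, by any flow that sends at most $w(x,x')/\rho$ along each pair $(x,x')$. Lemma 5 shows that such a flow exists. An accepted input keeps its code. A rejected input follows a random path of the flow and takes the code of the endpoint. This defines $Z^*$.

Eq. (2) does not mention domains, but its optima satisfy a quantitative support match. If the augmenter is $(\kappa,\delta,n)$-agnostic, all but $16\delta$ of the data falls on codes of source probability at least $1/(2n)$ (Lemma 6).

### 4.2 Finite data and constrained encoders

Eq. (2) uses the whole of $p_{X,A}$ and ranges over all encoders. In addition, a caption can nearly determine its image, in which case Eq. (1) is plausible only for simple concepts and simple predictors. We now address both issues. We also allow the guarantee to concern only a set $T$ of target domains.

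Let $\mathcal F$ be a class of pairs $(f,g)$ with $f:\mathcal X\to\{0,1\}$ and $g:\mathcal A\to\{0,1\}$, where both component classes have VC dimension at most $d\ge1$. A tuple of pairs defines an input code $\mathbf f(X)$ and an augmentation code $\mathbf g(A)$. For an accuracy $\gamma\in(0,1)$, we now set $\rho=\gamma/\kappa$, $N=2n/\gamma$ and $\lambda=\rho/\log(1+N)$, and use

$$\mathcal L_0(\mathbf f,\mathbf g):=\Pr[\mathbf f(X)\ne\mathbf g(A)]+\lambda\,\mathbb E\log\big(1+Np_Z(Z)\big),\qquad Z=\mathbf f(X).$$

**Algorithm 1.** Start from the empty tuple. While appending some pair of $\mathcal F$ lowers the empirical value of $\mathcal L_0$ by more than $\xi:=\gamma\rho\lambda$, append it. Return $Z=\mathbf f(X)$.

**Theorem 4.** *Let $\kappa\ge1$ and $K=\kappa\gamma^{-2}\log(1+2n/\gamma)$. Algorithm 1 appends at most $K$ pairs. Given $d\cdot\mathrm{poly}(\kappa,n,1/\gamma)$ i.i.d. pairs $(X,A)$, the following holds with probability at least $1-\gamma$, simultaneously for all choices of domains, $s$, $T$ and $\delta$.*

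*Suppose that every tuple $(\mathbf f,\mathbf g)$ of at most $K$ pairs and every rare $V=v(\mathbf f(X),D)$ satisfy*

$$\Pr[V\ne0,\ D\in T]\le\kappa\,\mathrm R[V|\mathbf g(A)]+\delta.\tag{3}$$

*Then for all $m$ and all binary tasks,*

$$\mathbb E\sup_{h\in\hat{\mathcal H}}\Pr[h(Z)\ne Y,\ D\in T]\le11\kappa K\,\varepsilon_{\mathcal F}+\delta+29\gamma+e^{-m/(2n)},$$

*where $\varepsilon_{\mathcal F}=\min_{(f,g)\in\mathcal F}\big(\Pr[f(X)\ne Y]+\Pr[f(X)\ne g(A)]\big)$.*

## 5 Related work

**Provable transfer from augmentations.** Our setting and questions come from Ruan et al. (2022). Expansion conditions were used for co-training by Balcan et al. (2004) and for self-training by Wei et al. (2021), and Definition 2 belongs to this family. The closest guarantees are those of Cai et al. (2021) for label propagation, and of HaoChen et al. (2022) and Shen et al. (2022) for contrastive representations. They assume that the data splits into well-connected, single-label clusters that are matched across domains. The bound of Cai et al. multiplies an inverse expansion by a target-to-source mass ratio, which parallels our two factors of $\kappa$.

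Our results differ in three ways: (i) we assume no cluster structure; (ii) our condition is necessary for every algorithm; (iii) our rates have matching lower bounds. Without shift, HaoChen et al. (2021) and Oberman (2026) give guarantees on augmentation graphs. The former lose a square through Cheeger's inequality, whereas our square is information-theoretic. Section 4.2 follows the argument of Saunshi et al. (2022) and HaoChen & Ma (2023) that such conditions should be relative to a function class.

**The role of domain information.** Lin et al. (2022) show that invariant features need not be identifiable without environment labels. Zhu et al. (2025) show that domain information at test time lowers the Bayes risk under posterior drift. Our gap arises under exact covariate shift with deterministic labels, so it is closer to results on the value of knowing the input distribution (Darnstädt et al., 2013). Amortila et al. (2024) show that covariate shift amplifies misspecification for ERM in regression, and avoid this with another algorithm. In our setting no domain-blind algorithm avoids it. Theorem 1(b) supports the practice of retraining only the last layer on suitably chosen data (Rosenfeld et al., 2022; Kirichenko et al., 2023).

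**Techniques.** The optima of Eq. (2) are a form of expander decomposition (Kannan et al., 2004). Finding well-separated cores and then attaching the remaining vertices is due to Oveis Gharan & Trevisan (2014), whose attachment loses a factor equal to the number of clusters. A stochastic encoder lets us attach by a flow at constant cost. Related flow and boundary conditions appear in Saranurak & Wang (2019) and Goranci et al. (2021). We also use the packing argument of Benedek & Itai (1991), the selection rule of Lepskii (1991), the low-degree algorithm (Linial et al., 1993; Blais et al., 2010), and greedy splitting in the spirit of Kearns & Mansour (1999).

## 6 Conclusion

We characterized the augmentations that allow domain generalization from finitely many labels, and determined what domain labels are worth. They are unnecessary in the idealized setting, but with imperfect augmentations their absence can square the robustness constant. They are not needed to train the representation, since subsampling the source recovers the loss up to a logarithm.

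Several limitations remain. First, we bound absolute 0-1 risk, which is informative only for tasks with little noise. Second, targets must occur in the unlabelled data, and $\kappa$ is a hyperparameter. Third, the logarithmic lower bounds concern unconstrained predictors on $Z$, and we do not claim that Theorem 4 is tight. Finally, our results are statistical: we give no efficient algorithm for Eq. (2), and Algorithm 1 needs a search over $\mathcal F$.

# Appendix

## A Preliminaries

### A.1 Notation

Logarithms are natural. For $B,B'\subseteq\mathcal X$, write

$$P(B)=\Pr[X\in B],\qquad Q(B)=\Pr[X\in B,\ D=s],\qquad w(B,B')=\Pr[X\in B,\ X'\in B'].$$

Let $\pi=Q(\mathcal X)$ and $\partial B=w(B,\mathcal X\setminus B)$. The variable $X'$ is independent of $(X,Y,D)$ given $A$, so $w$ is symmetric. For a function $f$ on $\mathcal X$, let $\alpha(f)=\Pr[f(X)\ne f(X')]$. Finally, let $\varphi(p)=p\log(1+Np)$.

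### A.2 Basic lemmas

**Lemma 1.** *For every task with $\varepsilon=\mathrm R[Y|A]$, there is a function $f$ with $\mathrm R[f(X)|A]\le\varepsilon$, $\Pr[f(X)\ne Y]\le2\varepsilon$ and $\alpha(f)\le2\varepsilon$.*

*Proof.* Let $g$ attain $\mathrm R[Y|A]$, and let $f(x)$ be a most likely value of $g(A)$ given $X=x$. Since $Y$ and $A$ are independent given $X$, we have $\Pr[f(X)\ne g(A)]\le\Pr[Y\ne g(A)]=\varepsilon$. The pair $(X',A)$ has the law of $(X,A)$, so the remaining claims follow by the triangle inequality. ∎

Given $f$ and a nonempty $c\subseteq\mathcal X$, let $y_c$ be a most likely value of $f$ on $c$. Define

$$B_c=\{x\in c:f(x)\ne y_c\},\qquad p_c=\frac{P(B_c)}{P(c)},\qquad G_c=\varphi(P(c))-\sum_y\varphi\big(P(c\cap f^{-1}(y))\big).$$

**Lemma 2 (Gain from splitting).** *We have $G_c\ge0$. If $NP(c)\ge t\ge2$, then*

$$G_c\ge\tfrac25P(c)\,p_c\qquad\text{and}\qquad G_c\ge\frac{\log t}{4t}\,P(c)\min\{1,tp_c\}.$$

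*Proof.* If $q_y$ is the share of label $y$ in $c$, then

$$G_c=P(c)\sum_yq_y\log\frac{1+NP(c)}{1+NP(c)q_y}.$$

Each logarithm is nonnegative and nondecreasing in $NP(c)$. Each $y\ne y_c$ has $q_y\le\min\{p_c,1/2\}$. Hence

$$G_c\ge P(c)\,p_c\log\frac{1+t}{1+t\min\{p_c,1/2\}}.$$

The ratio is at least $3/2$, and $\log(3/2)>2/5$. This proves the first bound. If $p_c\le t^{-1/2}$, the ratio is at least $(1+t)/(1+\sqrt t)\ge t^{1/4}$, which gives the second bound. Otherwise the second bound follows from the first, because $\frac25t^{-1/2}\ge(\log t)/(4t)$. ∎

**Lemma 3 (Voting).** *Fix a code $z$ and a label $y$, and let $\eta=\Pr[Z=z,Y\ne y]$. Suppose a source example is kept and receives code $z$ with probability $a>0$, and in that case has a label other than $y$ with probability $u$. Then the contribution of $z$ to the worst-case ERM risk is at most*

$$\eta+\Pr[Z=z]\,\big(e^{-ma}+2u\big).$$

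*Proof.* Every minimizer predicts $y$ at $z$ unless no kept example has code $z$, or at least half of those that do have another label. The first event has probability at most $e^{-ma}$. The second has probability at most $2u$, by Markov's inequality conditionally on the number of such examples. ∎

## B Proofs

### B.1 Structure of the optima

Fix a minimizer $e$ of Eq. (2). Call its nonempty level sets other than $\mathcal X_\bot=e^{-1}(\bot)$ *cores*, and identify each core with its code. Then

$$\mathcal L(e)=\sum_c\big(\partial c+\lambda\varphi(P(c))\big)+2\rho P(\mathcal X_\bot).$$

**Lemma 4.**

*(i) Every $B\subseteq\mathcal X_\bot$ has $\partial B\ge\rho P(B)$.*

*(ii) If $B$ lies in a core $c$, then $w(B,\mathcal X\setminus c)\le w(B,c\setminus B)+2\rho P(B)$. In particular, $\partial c\le2\rho P(c)$.*

*(iii) Every function $f$ satisfies $\sum_cG_c\le\alpha(f)/\lambda$.*

*Proof.* No modification of $e$ decreases $\mathcal L$. Making $B\subseteq\mathcal X_\bot$ a new core changes $\mathcal L$ by

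$$\partial B+\lambda\varphi(P(B))-2\rho P(B)\le\partial B-\rho P(B),$$

which gives (i). Rejecting $B\subseteq c$ changes $\partial c$ by $w(B,c\setminus B)-w(B,\mathcal X\setminus c)$, does not increase the $\varphi$ term, and adds $2\rho P(B)$. This gives (ii). Splitting every core by the value of $f$ changes $\mathcal L$ by at most $\alpha(f)-\lambda\sum_cG_c$, which gives (iii). ∎

**Lemma 5 (Routing).** *The flow of Section 4.1 exists. Let $\tilde X$ be the endpoint reached from $X$, with $\tilde X=X$ for accepted inputs, so that $Z^*=e(\tilde X)$. For every function $f$ and every subset $B$ of a core $c$,*

$$\Pr[f(\tilde X)\ne f(X)]\le\frac{\alpha(f)}\rho,\qquad\Pr[\tilde X\in B]\le3P(B)+\frac{w(B,c\setminus B)}\rho.$$

*In particular, $\Pr[Z^*=c]\le3P(c)$.*

*Proof.* Give each $x\in\mathcal X_\bot$ the supply $P(x)$ and an arc of capacity $w(x,x')/\rho$ to each $x'$. Let accepted inputs absorb any amount. By Lemma 4(i) and the max-flow min-cut theorem, all supply can be shipped.

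Decompose the flow into paths, discarding cycles. Given $X=x\in\mathcal X_\bot$, choose a path starting at $x$ with probability proportional to its flow. Each arc $(x,x')$ is then traversed with probability at most $w(x,x')/\rho$.

If $f(\tilde X)\ne f(X)$, the path traverses an arc on which $f$ changes. This gives the first bound. A path ending in $B$ enters it from $\mathcal X_\bot$, so $\Pr[\tilde X\in B]\le P(B)+w(B,\mathcal X\setminus c)/\rho$. Now apply Lemma 4(ii). ∎

Let $\beta_c=\max\{P(c)/(8\kappa),\ \pi/(2n)\}$. Call a core $c$ *covered* if there is a measure $\nu_c\le Q$ on $c$, of total mass $\beta_c$, such that

$$\frac{\nu_c(B)}{\beta_c}\le\frac2{P(c)}\Big(P(B)+\frac{w(B,c\setminus B)}\rho\Big)\qquad\text{for all }B\subseteq c.\tag{4}$$

Thus a covered core contains a sizeable part of the source that is well connected to the rest of the core.

**Lemma 6 (Support match).** *Suppose the augmenter is $(\kappa,\delta,n)$-agnostic, with $\kappa\ge2$ and $\delta\le1/4$. Then $Z^*$ is an uncovered core with probability at most $16\delta$. Every covered core has $NP(c)\ge\kappa$.*

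*Proof.* Build a network on a core $c$. At most $P(x)$ may enter at $x$, each arc $(x,x')$ inside $c$ has capacity $w(x,x')/\rho$, and at most $P(c)Q(x)/(2\beta_c)$ may exit at $x$.

Suppose there is a flow of value $P(c)/2$. Let $\nu_c(x)$ be $2\beta_c/P(c)$ times the amount that exits at $x$. Then $\nu_c\le Q$ has mass $\beta_c$. Eq. (4) holds because flow that exits in $B$ must enter in $B$ or cross from $c\setminus B$. So $c$ is covered.

For an uncovered core, the max-flow min-cut theorem therefore gives $E_c\subseteq c$ with

$$P(c\setminus E_c)+\frac{w(E_c,c\setminus E_c)}\rho+\frac{P(c)Q(E_c)}{2\beta_c}<\frac{P(c)}2.$$

Hence $P(E_c)>P(c)/2$ and $Q(E_c)<\beta_c$. By Lemma 4(ii), also $\partial E_c\le\partial c+\rho P(c)/2\le\frac52\rho P(c)$.

Let $\mu$ be the total $P$-mass of the uncovered cores. Define $\bar v(x)=c$ if $x\in E_c$ for an uncovered $c$, and $\bar v(x)=0$ otherwise. Then

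$$\alpha(\bar v)\le2\sum_{c\text{ uncovered}}\partial E_c\le5\rho\mu=\frac\mu{8\kappa}.$$

Let $V=\bar v(X)$, except that $V=0$ when $D=s$ and $X$ lies in a set $E_c$ with $Q(E_c)>\pi/(2n)$. Then $V$ is rare. Each exceptional set has $Q(E_c)<P(c)/(8\kappa)$, so $\Pr[V\ne\bar v(X)]\le\mu/(8\kappa)$. Since $\bar v(X')$ is a randomized prediction from $A$, we get

$$\mathrm R[V|A]\le\frac\mu{4\kappa},\qquad\Pr[V\ne0]\ge\frac\mu2-\frac\mu{8\kappa}\ge\frac{7\mu}{16}.$$

Eq. (1) gives $3\mu\le16\delta$, and Lemma 5 gives the first claim.

For the second claim, apply Eq. (1) to the rare variable $\mathbb 1\{D\ne s\}$. This gives $1-\pi\le\kappa\pi+\delta$, so $\pi\ge1/(2\kappa)$. A covered core has $P(c)\ge Q(c)\ge\beta_c\ge1/(4\kappa n)=\kappa/N$. ∎

### B.2 Proof of Theorem 1

**Necessity.** Let $V$ be rare. Draw independent fair bits $\sigma_1,\sigma_2,\dots$, put $\sigma_0=0$, and consider the task $Y=\sigma_V$. For every $\sigma$ we have $\mathrm R[Y|A]\le\mathrm R[V|A]$.

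Suppose the test example has $V=i\ge1$. With probability at least $1/2$, none of the $n$ training examples has $V=i$. The prediction is then independent of $\sigma_i$ and is wrong with probability $1/2$. Averaging the learner's guarantee over $\sigma$ gives

$$\tfrac14\Pr[V\ne0]\le\kappa\,\mathrm R[V|A]+\delta.$$

**Sufficiency.** Assume $\delta\le1/4$, since otherwise the bound exceeds one. Fix a task, let $\varepsilon=\mathrm R[Y|A]$, and take $f$ from Lemma 1. All sums below are over covered cores. We have $1/\lambda=40\kappa\log(1+4\kappa^2n)\le200\kappa\log(\kappa n)$. Lemmas 2, 4(iii) and 6 give

$$\sum_cP(c)p_c\le\frac{5\varepsilon}\lambda,\qquad\sum_cP(c)\min\{1,\kappa p_c\}\le\frac{8\kappa\varepsilon}{\lambda\log\kappa}.\tag{5}$$

Let $\eta_c=\Pr[Z^*=c,\,Y\ne y_c]$ and $\zeta_c=\Pr[Z^*=c,\,Y\ne f(\tilde X)]+w(B_c,c\setminus B_c)/\rho$. If $Z^*=c$ and $Y\ne y_c$, then $Y\ne f(\tilde X)$ or $\tilde X\in B_c$. Also $\sum_cw(B_c,c\setminus B_c)\le\alpha(f)$. So Lemma 5 gives

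$$\eta_c\le3P(c)p_c+\zeta_c,\qquad\sum_c\zeta_c\le2\varepsilon+\frac{2\alpha(f)}\rho\le161\kappa\varepsilon.\tag{6}$$

Set $r(x)=\nu_c(x)/Q(x)$ if $x$ lies in a covered core $c$ and $Q(x)>0$, and $r(x)=0$ otherwise. This rule does not depend on the task. A source example is kept and receives code $c$ with probability $\beta_c/\pi\ge1/(2n)$. It then has a label other than $y_c$ with probability

$$u_c\le\frac{\nu_c(B_c)+\Pr[X\in c,\,Y\ne f(X)]}{\beta_c}.$$

By Eq. (4) and $\beta_c\ge P(c)/(8\kappa)$,

$$\sum_cP(c)u_c\le2\sum_cP(c)p_c+\frac{2\alpha(f)}\rho+16\kappa\varepsilon.$$

Lemmas 3, 5 and 6 bound the risk by $16\delta+e^{-m/(2n)}+\sum_c(\eta_c+6P(c)u_c)$. By Eqs. (5) and (6), the last sum is $O(\varepsilon/\lambda+\kappa\varepsilon)=O(\kappa\log(\kappa n)\,\varepsilon)$. ∎

### B.3 Proof of Theorem 2

**Part (a).** Keep the notation above, but use all source examples. A covered core has $\Pr[Z^*=c,D=s]\ge Q(c)\ge\beta_c$. So Lemma 3 applies with $a\ge1/(2n)$ and $u\le8\kappa\eta_c/P(c)$. The contribution of $c$ is also at most $\Pr[Z^*=c]\le3P(c)$. Apart from the term $\Pr[Z^*=c]e^{-m/(2n)}$, it is therefore at most

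$$\min\{3P(c),\,49\kappa\eta_c\}\le147P(c)\min\{1,\kappa p_c\}+49\kappa\zeta_c.$$

By Eqs. (5) and (6), these terms sum to $O(\kappa^2\varepsilon\log(\kappa n)/\log\kappa)$. Uncovered cores add at most $16\delta$.

**Part (b).** Let $\Delta(f,g)=\Pr[f(X)\ne g(X)]$ and $t_j=2^j\delta$ for $0\le j\le J=\lceil\log_2(1/\delta)\rceil$. Let $\mathcal G_j$ be a maximal subset of

$$\{f:\mathcal X\to\{0,1\}\ :\ \mathrm R[f(X)|A]\le t_j/\kappa\}$$

whose pairwise distances exceed $8t_j$. The learner computes an empirical risk minimizer $\hat g_j\in\mathcal G_j$ for each $j$. She returns $\hat g_j$ for the least $j$ such that $\Delta(\hat g_j,\hat g_i)\le480\kappa t_i$ for all $i\ge j$. This procedure is domain-blind.

Suppose a $(\kappa,\delta,n)$-robust domain-aware learner exists. View her output as a random function on $\mathcal X$. On each task $Y=g(X)$ with $g\in\mathcal G_j$, the output is within $4t_j$ of $g$ with probability at least $1/2$, by Markov's inequality. Once her coins and the $n$ inputs are fixed, she has at most $2^n$ possible outputs. Each is within $4t_j$ of at most one element of $\mathcal G_j$. Taking expectations gives $|\mathcal G_j|\le2^{n+1}$.

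Chernoff and union bounds now give the following event probability at least $1-\delta$. For all $g\in\bigcup_j\mathcal G_j$, the empirical and true source errors are each at most twice the other plus $\delta$. We work on this event.

Fix a task and take $f$ from Lemma 1. We may assume $\kappa\varepsilon\le1$. Let $j^*$ be least with $t_{j^*}\ge\kappa\varepsilon$, so that $t_{j^*}\le2\kappa\varepsilon+\delta$. For $j\ge j^*$, maximality gives $g\in\mathcal G_j$ with $\Pr[g(X)\ne Y]\le8t_j+2\varepsilon\le10t_j$. So $\hat g_j$ has source error at most $40t_j/\pi+3\delta$, and

$$\Pr[\hat g_j(X)\ne f(X),\ D=s]\le45t_j.$$

The variable $V=\mathbb 1\{\hat g_j(X)\ne f(X),\,D\ne s\}$ is rare. Predicting it by the XOR of the best predictions of $\hat g_j(X)$ and $f(X)$ shows that $\mathrm R[V|A]\le47t_j$. By Theorem 1(a),

$$\Delta(\hat g_j,f)\le45t_j+188\kappa t_j+4\delta\le240\kappa t_j.$$

Thus $j^*$ passes the learner's test, and her output is within $720\kappa t_{j^*}$ of $f$. Her risk is at most $720\kappa(2\kappa\varepsilon+\delta)+2\varepsilon+\delta$. ∎

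### B.4 Impossibility results

All three parts of Theorem 3 use one family of distributions. The input is $X=(U,W)$, where the content $U$ is uniform on $[L]^k$ and the style $W$ is independent and uniform on a finite set. The augmentation drops $W$ and erases each coordinate of $U$ independently with probability $\theta=1/(q\ell)$, where $q\ge1$ and $1\le\ell\le k$. The source is a subset $S$ of the inputs, and its complement, if nonempty, is the other domain.

**Lemma 7.** *Suppose $S$ contains an event $E$ that depends only on $W$, with $\Pr[E]\ge1/(8q)$ and $\Pr[S]\le9\Pr[E]$. Then some domain-aware learner is $(49q,\,36M/n,\,n)$-robust, where*

$$M=\sum_{j<\ell}\binom kj(L-1)^j\le(ekL/\ell)^\ell.$$

*Proof.* Take a product orthonormal basis of functions of $U$, built from bases of the coordinates that include the constant. The degree of a basis function is the number of coordinates it depends on. Let $\Pi$ project onto the $M$ basis functions of degree below $\ell$. For each such function $\psi$, the learner computes

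$$\hat a_\psi=\frac{\Pr[S]}{n\Pr[E]}\sum_{t=1}^n\mathbb 1\{X^{(t)}\in E\}\,Y^{(t)}\psi(U^{(t)}).$$

She predicts by thresholding $\hat g=\sum_\psi\hat a_\psi\psi$ at $1/2$.

Put $\eta(u)=\Pr[Y=1\mid U=u,E]$. Since $E\subseteq S$ is independent of $U$, the estimate $\hat g$ has mean $\Pi\eta$, and each coefficient has variance at most $9/n$.

Let $\varepsilon=\mathrm R[Y|A]$, and let $g$ be a Bayes predictor of $Y$ from $U$. Since $A$ is generated from $U$, we have $\Pr[g(U)\ne Y]\le\varepsilon$, and hence $\mathrm R[g(U)|A]\le2\varepsilon$. It follows that

$$\|\eta-g\|^2\le\Pr[Y\ne g(U)\mid E]\le8q\varepsilon.$$

Conditioning on $A$ keeps the basis functions with no erased coordinate and removes the others. Therefore

$$2\varepsilon\ge\mathbb E\operatorname{Var}(g(U)\mid A)=\sum_\psi\big(1-(1-\theta)^{\deg\psi}\big)\langle g,\psi\rangle^2\ge\frac{\|g-\Pi g\|^2}{2q},$$

where the sum is over the whole basis and we used $1-(1-\theta)^\ell\ge1-e^{-1/q}\ge1/(2q)$. By orthogonality, $\mathbb E\|\hat g-g\|^2\le9M/n+8q\varepsilon+4q\varepsilon$. The risk is at most $\varepsilon+4\,\mathbb E\|\hat g-g\|^2\le49q\varepsilon+36M/n$. ∎

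We need one more fact. For any encoder and any code $z$ of positive probability, the law of $U$ given $Z=z$ has relative entropy at most $\log(1/p_Z(z))$ from uniform. Let $\mathrm{TV}_i(z)$ be the total variation distance of its $i$th marginal from uniform. Superadditivity of relative entropy, with the inequalities of Pinsker and Jensen, gives

$$\frac1k\sum_i\mathrm{TV}_i(z)\le\sqrt{\frac{\log(1/p_Z(z))}{2k}}.\tag{7}$$

**Proof of Theorem 3.** Take $q=\lfloor\kappa/49\rfloor$, with $C_b$ large enough that $q\ge8$.

**Part (a).** Take $k=\ell=1$ and $L=10q(q-1)m(m+1)$, and let $W$ be uniform on $[L]$. Independently draw uniform subsets $B,B'\subseteq[L]$ of sizes $L/q$ and $L/(q-1)$, and a fair bit $\sigma$. Set

$$S=\{U\in B\}\cup\{W\in B'\},\qquad Y=\sigma\oplus\mathbb 1\{U\in B\}.$$

The law $p_{X,A}$ does not depend on these draws. Every such $S$ is easy by Lemma 7, with $E=\{W\in B'\}$ and $M=1$. Every such task has $\mathrm R[Y|A]=1/q^2$.

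Say that a source example has type 1 if $U\in B$, and type 0 otherwise. Both parts of $S$ have mass $1/q$, so the $m$ types are fair coins independent of $(B,B',\sigma)$. Condition on the types, on $\sigma$, and on the event that the test point has $U\notin B$. Its label is then $\sigma$.

The tuple of $m+1$ contents and the tuple of $m+1$ styles are independent, and the law of each is invariant under permutations of $[L]$. Two entries of a tuple coincide with probability at most $q/L$. So the law of the inputs is within total variation $m(m+1)q/L\le1/10$ of a fixed law, namely two independent uniform tuples of distinct elements.

Under that fixed law, the inputs are independent of the types and of $\sigma$. The training labels are the types XOR $\sigma$, so everything the learner sees is independent of $\sigma$, and she errs with probability $1/2$. Her actual average risk is therefore at least $(1-1/q)(1/2-1/10)\ge1/3$. Some draw of $(B,B',\sigma)$ attains this.

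**Part (b).** Take $L=q$, $\ell=\lfloor\log n/(8\log q)\rfloor\ge1$ and $k=\ell q^2$, and let $W$ be uniform on $[8q]$. Then $M\le(eq^3)^\ell\le q^{4\ell}\le\sqrt n$. Since $\ell\ge\log n/(16\log q)$, a large $C_b$ ensures $k\ge32b\log n\ge32\log m$. Independently draw uniform $i\in[k]$, $a\in[q]$ and $j\in[8q]$, and set

$$S=\{U_i=a\}\cup\{W=j\},\qquad Y=\mathbb 1\{U_i=a\}.$$

Every such $S$ is easy by Lemma 7, and $\mathrm R[Y|A]=1/(q^2\ell)\le C\log\kappa/(\kappa^2\log n)$.

Fix an encoder and a code $z$. Let $u=\Pr[U_i=a\mid Z=z]$ and $v=\Pr[W=j\mid Z=z]$. A source example has code $z$ and label 1 with probability $p_Z(z)u/\Pr[S]$. It has code $z$ and label 0 with probability at most $p_Z(z)v/\Pr[S]\le q\,p_Z(z)v$. By Markov's inequality over $j$, we have $v\le1/(2q)$ with probability at least $3/4$. On that event there are two cases.

- If $p_Z(z)\le1/m$, then with probability at least $1/2$ no example with code $z$ has label 0.
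- If $p_Z(z)>1/m$, then $u<1/(2q)$ for at most a fraction $2\,\mathrm{TV}_i(z)$ of the values $a$. By Eq. (7), this has probability at most $1/4$ over $(i,a)$. Otherwise $u\ge v$, and label 1 receives at least as many votes as label 0 with probability at least $1/2$.

In both cases, the minimizer that breaks ties towards 1 predicts 1 at $z$ with overall probability at least $1/4$. Its average risk is at least $1/4-\Pr[Y=1]=1/4-1/q\ge1/8$. Some $(i,a,j)$ attains this.

**Part (c).** Take $L=2$, let $W$ be constant, and let $S=E=\mathcal X$. Put $k=\lceil8\log(2n^b)\rceil$ and $\ell=\lfloor c_0k\rfloor$, where $c_0\in(0,1)$ depends only on $b$ and satisfies $10b\,c_0\log(2e/c_0)\le1/2$. For large $C_b$ we have $k\le10b\log n$ and $\ell\ge1$. So $M\le(2e/c_0)^{c_0k}\le\sqrt n$, and Lemma 7 shows that this choice is easy. Each task $Y=\mathbb 1\{U_i=1\}$ has $\mathrm R[Y|A]=1/(2q\ell)\le C_b/(\kappa\log n)$, after enlarging $C_b$.

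If $p_Z(z)\le1/(2m)$, then with probability at least $1/2$ no example has code $z$. The worst minimizer then errs on at least half of that code's mass. If $p_Z(z)>1/(2m)$, any prediction at $z$ errs with conditional probability at least $1/2-\mathrm{TV}_i(z)$. By Eq. (7), this averages to at least $1/4$ over $i$. Neither argument depends on $r$, so some $i$ has risk at least $1/4$. ∎

### B.5 Augmentations

**Proof of Proposition 1.** (a) Group inputs into classes with the same $p_{A|x}$, and let $\Gamma$ be the class of $X$. Suppose every class $c$ meets the source. Choose $n$ and $\kappa$ such that $\Pr[\Gamma=c\mid D=s]\ge1/n$ and $\Pr[D=s\mid\Gamma=c]\ge2/\kappa$ for all $c$.

Consider predicting a rare $V$ from $\Gamma$. Predicting 0 on class $c$ costs $\Pr[V\ne0,\Gamma=c]$. Predicting $i\ge1$ costs at least $Q(c)-\pi/(2n)\ge Q(c)/2\ge P(c)/\kappa$. Hence $\mathrm R[V|\Gamma]\ge\Pr[V\ne0]/\kappa$. Any number of augmentations can be generated from $\Gamma$, so they predict $V$ no better.

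Conversely, if a class $c$ misses the source, then $V=\mathbb 1\{\Gamma=c\}$ is rare for every $n$, and $\Pr[V\ne0]>0$. By the law of large numbers, its Bayes risk from $k$ augmentations tends to zero. So Eq. (1) with $\delta=0$ fails for large $k$.

(b) If $A_0$ is the output of the agnostic augmenter, then $\Pr[g(A)\ne V]\ge\theta\Pr[g(A_0)\ne V]$ for every $g$. So $\mathrm R[V|A]\ge\theta\,\mathrm R[V|A_0]$. ∎

### B.6 Proof of Theorem 4

The empirical objective starts at $\rho$ and stays nonnegative. So the algorithm appends at most $\rho/\xi=K$ pairs. Note that $\lambda\le1$, $\xi\le\rho\le1$ and $1/(\rho\lambda)=\kappa K$.

**Estimation.** Consider the events $\{\mathbf f(X)=z\}$ and $\{\mathbf f(X)\ne\mathbf g(A)\}$ over all tuples of length at most $K+1$. By Sauer's lemma, they induce at most $(m_u+1)^{O(Kd)}$ patterns on $m_u$ unlabelled pairs. By the Vapnik–Chervonenkis inequality, with probability at least $1-\gamma$ all their probabilities are estimated to within

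$$\omega=O\Big(\sqrt{\big(Kd\log m_u+\log(1/\gamma)\big)/m_u}\Big).$$

For $m_u\ge d$, the sharper form $(em_u/d)^d$ of Sauer's bound replaces $\log m_u$ by $\log(em_u/d)$. Since $0\le\varphi'(p)\le2Np$,

$$\sum_z|\varphi(p_z)-\varphi(\hat p_z)|\le2N\omega\sum_z(p_z+\hat p_z)=4N\omega,$$

where $p_z$ and $\hat p_z$ are the true and empirical probabilities of code $z$. So $\mathcal L_0$ is estimated uniformly to within $(1+4N)\omega$. This is at most $\xi$ for $m_u=d\cdot\mathrm{poly}(\kappa,n,1/\gamma)$. We work on this event, which involves neither domains nor tasks.

The returned tuple then satisfies $\Pr[\mathbf f(X)\ne\mathbf g(A)]\le\rho+\xi\le2\rho$. Moreover, appending any pair lowers $\mathcal L_0$ by at most $3\xi$.

**Support match.** Identify each code $c$ with its set of inputs. Let $\mathcal C_1$ contain the codes with $Q(c)\le\pi/(2n)$, and let $\mathcal C_2$ contain the other codes with $Q(c)\le\rho P(c)$. Number the codes by positive integers. Put $V=Z$ if $Z\in\mathcal C_1$, or if $Z\in\mathcal C_2$ and $D\ne s$. Put $V=0$ otherwise. This variable is rare.

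Predict $V$ by $\mathbf g(A)$ if that code lies in $\mathcal C_1\cup\mathcal C_2$, and by 0 otherwise. This errs only if $\mathbf f(X)\ne\mathbf g(A)$, or if $Z\in\mathcal C_2$ and $D=s$. So $\mathrm R[V|\mathbf g(A)]\le3\rho$, and Eq. (3) gives

$$\Pr[Z\in\mathcal C_1\cup\mathcal C_2,\ D\in T]\le3\kappa\rho+\delta+\rho\le\delta+4\gamma.$$

At most $2n$ codes lie outside $\mathcal C_1$. Those among them with $P(c)\le\gamma/n$ have total mass at most $2\gamma$. Call a code *good* if it lies outside $\mathcal C_1\cup\mathcal C_2$ and has $P(c)>\gamma/n$. Good codes satisfy $NP(c)\ge2$.

**Risk on good codes.** Let $(f,g)$ attain $\varepsilon_{\mathcal F}$. Appending this pair raises the alignment term by at most $\varepsilon_{\mathcal F}$ and lowers the other term by $\lambda\sum_cG_c$. Hence $\lambda\sum_cG_c\le\varepsilon_{\mathcal F}+3\xi$. With $\eta_c=\Pr[Z=c,Y\ne y_c]$, Lemma 2 gives

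$$\sum_{c\text{ good}}\eta_c\le\varepsilon_{\mathcal F}+\frac{5(\varepsilon_{\mathcal F}+3\xi)}{2\lambda}.$$

Lemma 3 applies to each good code with $a\ge1/(2n)$ and $u\le\eta_c/(\rho P(c))$. So the good codes contribute at most

$$e^{-m/(2n)}+\frac3\rho\sum_{c\text{ good}}\eta_c\le e^{-m/(2n)}+11\kappa K\varepsilon_{\mathcal F}+23\gamma.$$

Adding $\delta+6\gamma$ for the other codes completes the proof. ∎
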